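\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\stv}{S_{\mathrm{stat}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf A Sharp Threshold for Estimating the\\ Statistical Similarity of Tree Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

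\begin{abstract}
The statistical similarity $\stv(P,Q)=\sum_\sigma\min(P(\sigma),Q(\sigma))$ can be estimated in polynomial time for product distributions, and is $\NP$-hard to estimate for Bayes nets of in-degree $2$.
We ask what happens for two Markov chains that visit the same $n$ bits in different orders and, more generally, for two Bayes nets of in-degree $1$ on different forests.
The answer is a sharp computational threshold.
For chains whose initial and transition probabilities are at least $\tau$, there is an FPTAS if $\tau>1/5$ and an FPRAS if $\tau=1/5$.
If $\tau<1/5$, then approximation is $\NP$-hard even within an exponential factor.
For forests of maximum degree $\Delta$, the same holds with $1/5$ replaced by $\frac12-\frac{\kappa}{\kappa^2+1}$, where $\kappa=2\sqrt{\Delta-1}+\sqrt{2\Delta-3}$.
For $\Delta\ge3$, the tractable region extends strictly past the tree uniqueness threshold for the degree $2\Delta$ of the union of the forests.
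\end{abstract}

\section{Introduction}

Two distributions $P$ and $Q$ on a finite set share a probability mass of
\[
\stv(P,Q):=\sum_\sigma\min(P(\sigma),Q(\sigma)),
\]
which is called their statistical similarity.
It equals one minus their total variation distance $\dtv$.
In high dimension it is usually exponentially small, so a useful estimate must have small relative error.

Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} began the study of this estimation problem.
They gave an FPTAS for product distributions, which are the Bayes nets of in-degree $0$.
They proved $\NP$-hardness for in-degree $2$, and left tree distributions open.

At in-degree $1$, a possibility appears that product distributions do not offer: the two models may disagree about which variables depend on which.
The simplest instance is the following.
\begin{quote}
\emph{Two Markov chains generate the same $n$ bits, but in different orders. How noisy must the chains be for their similarity to be efficiently approximable?}
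\end{quote}
Each chain can be sampled and evaluated exactly.
If the chains have full support, then their similarity is positive, so the zero test behind the hardness result of~\cite{BGM25} is trivial.

We show that the problem nevertheless has a computational phase transition, located where the smallest transition probability equals $1/5$.
We also locate the transition for forests of every maximum degree, and we settle the critical point itself.

\subsection{Motivating Applications}

Pairs of different trees arise in classification.
The method of Chow and Liu~\cite{CL68} fits a separate tree distribution to each class, and nothing forces the trees to agree.
For two equally likely classes with distributions $P$ and $Q$, the Bayes error is $\stv(P,Q)/2$.
Our results say when this error can be estimated from the fitted model.

They also arise in hypothesis testing.
Suppose that some binary observations form a Markov chain whose order is in doubt, as with markers along a chromosome.
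The least possible sum of the two error probabilities, when testing one proposed chain against another, is their similarity.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states the theorems.
Section~\ref{sec:alg} gives the randomized algorithm and Section~\ref{sec:hard} the matching hardness result.
Section~\ref{sec:conclusion} lists open questions.
Appendices~\ref{app:cov} and~\ref{app:poincare} prove two claims used in Section~\ref{sec:alg}, and Appendix~\ref{app:fptas} gives the deterministic algorithm.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.
The parameters $\Delta\ge2$ and $\tau\in(0,1/2]$ are fixed, and implied constants may depend on them.
Inputs are rational, and our algorithms evaluate elementary functions to polynomially many bits.

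\begin{definition}
An \emph{FPTAS} is a deterministic algorithm that approximates its target within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.
An \emph{FPRAS} is a randomized algorithm that does so with probability at least $2/3$.
\end{definition}

\begin{definition}
A binary Bayes net of in-degree at most $1$ is a distribution $P(\sigma)=\prod_v p_v(\sigma_v\mid\sigma_{\mathrm{parent}(v)})$ on $\{-1,1\}^n$, given by a rooted forest and the tables $p_v$. Roots have unconditional tables.
The class $\cF(\Delta,\tau)$ consists of those nets in which every vertex has at most $\Delta$ neighbors and every table entry is at least $\tau$.
\end{definition}

A Markov chain that visits the coordinates in any order has $\Delta=2$. We set
\begin{equation}\label{eq:constants}
d:=\Delta-1,\qquad \kappa:=2\sqrt d+\sqrt{2d-1},\qquad
\tau_\Delta:=\frac12-\frac{\kappa}{\kappa^2+1},
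\end{equation}
and
\[
\beta:=\frac12\ln\frac{1-\tau}{\tau},\qquad \beta_\Delta:=\ln\frac{\kappa+1}{\kappa-1}\le\ln2 .
\]
Since $\tanh\beta=1-2\tau$ and $\tanh(\beta_\Delta/2)=1/\kappa$, we have $\tau\ge\tau_\Delta$ if and only if $\beta\le\beta_\Delta$.

An \emph{Ising model} on a loopless multigraph gives $\sigma$ a probability proportional to $\exp(\sum_{e=uv}J_e\sigma_u\sigma_v+\sum_vh_v\sigma_v)$.
The $J_e$ are its couplings, the $h_v$ are its fields, and the normalizing sum is its partition function.
Every member of $\cF(\Delta,\tau)$ is an Ising model on its forest.
Each coupling is a quarter of the log odds ratio of a table, so $|J_e|\le\beta$.

For $P,Q\in\cF(\Delta,\tau)$ with forests $F_1,F_2$, and for $\lambda\in[0,1]$, define
\[
L:=\ln\frac QP,\qquad \Phi(\lambda):=\sum_\sigma P(\sigma)^{1-\lambda}Q(\sigma)^\lambda,\qquad
\mu_\lambda:=\frac{P^{1-\lambda}Q^\lambda}{\Phi(\lambda)} .
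\]
Then $|L|\le2\beta n$ and $\Phi(\lambda)\le\Phi(0)=1$.
Let $F_1+F_2$ be the union of the forests, with shared edges kept as parallel edges.
The distribution $\mu_\lambda$ is an Ising model on $F_1+F_2$.
Its couplings have absolute value at most $(1-\lambda)\beta$ on $F_1$ and $\lambda\beta$ on $F_2$.
Directly from the definitions,
\begin{equation}\label{eq:tilt}
\stv(P,Q)=\Phi(\lambda)\E_{\mu_\lambda}[X_\lambda],\qquad\text{where}\quad
X_\lambda:=\min\bigl(e^{-\lambda L},e^{(1-\lambda)L}\bigr)\in[e^{-|L|},1].
\end{equation}

A walk is \emph{non-backtracking} if it never uses the same edge twice in a row. It may return along a parallel edge.
Given edge weights $y_e$, let $W_{uv}$ be the sum over non-backtracking walks from $u$ to $v$ of the product of their edge weights.
Define the symmetric matrix $H$ by
\begin{equation}\label{eq:H}
z^\top Hz=\sum_vz_v^2+\sum_{e=uv}\frac{y_e^2(z_u^2+z_v^2)-2y_ez_uz_v}{1-y_e^2}.
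\end{equation}

\begin{proposition}[A form of the weighted Ihara--Bass identity; see~\cite{WF09}]\label{prop:walks}
As formal power series in the edge weights, $HW=I$.
\end{proposition}

\begin{proof}
Fix a target $t$ and write $w_u=W_{ut}$.
For an edge $e=uv$, let $w_{u,e}$ be the contribution to $w_u$ of the walks that start with $e$.
Then $w_{u,e}=y_e(w_v-w_{v,e})$ and $w_{v,e}=y_e(w_u-w_{u,e})$.
Hence $w_{u,e}=(y_ew_v-y_e^2w_u)/(1-y_e^2)$.
Substitute this into $w_u=\mathbf 1[u=t]+\sum_{e\ni u}w_{u,e}$.
\end{proof}

\section{Related Work}\label{sec:related}

Relative approximation of $\dtv$ is known for Markov chains with a common order~\cite{FLL24}, for Bayes nets of small treewidth~\cite{BGM24}, and for weighted tree automata on a common tree~\cite{BCFM26}.
Spin systems are treated in~\cite{FLY25,LY26}.
In particular, Feng, Liu, and Yang~\cite{FLY25} give an FPRAS for $\dtv$ between any two Ising models that have conditional marginals bounded below by a constant and admit efficient sampling and approximate counting.
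This covers $\cF(\Delta,\tau)$ for every $\tau>0$.
These results give no relative approximation of $1-\dtv$.

The closest threshold result is due to Feng and Fu~\cite{FF25}.
They show that the complexity of the $\chi^\alpha$-divergence between two Ising models, for integers $\alpha\ge2$, changes when an extrapolation of the two models crosses the tree uniqueness threshold.
Their algorithm for Hellinger distance uses the averaged model, which is our $\mu_{1/2}$.
We too work with auxiliary Ising models.
Ours live on unions of two forests, and the main task is to find the threshold for this class.

Our algorithms draw on several known tools.
Bounding correlations by self-avoiding walks is the method of Weitz~\cite{Wei06}.
Sinclair, Srivastava, and Yin~\cite{SSY13} showed that the growth rate of these walks can replace the maximum degree.
Integrating a covariance bound up to a critical point follows~\cite{BD24,CE22,CCYZ25}.
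The deterministic algorithm combines Fourier inversion, in the spirit of~\cite{JPSS22}, with a complex version of Weitz's recursion, as in~\cite{LSS19}.

Our reduction follows the plan of Sly~\cite{Sly10} and Sly and Sun~\cite{SS14}, in which the two phases of a gadget encode the two sides of a cut.
To show that the gadget has two phases, we compare it with a tree by Griffiths' inequality, as Dembo and Montanari do~\cite{DM10}.

\section{Our Results}\label{sec:results}

We begin with the algorithmic side.

\begin{theorem}\label{thm:alg}
Let $\tau\ge\tau_\Delta$.
There is an FPRAS for $\stv(P,Q)$ for $P,Q\in\cF(\Delta,\tau)$, whose forests may be unrelated.
If $\tau>\tau_\Delta$, then there is an FPTAS.
\end{theorem}

The second theorem shows that $\tau_\Delta$ cannot be lowered unless $\NP=\mathsf{RP}$.

\begin{theorem}\label{thm:hard}
Let $\tau<\tau_\Delta$.
There is $c>0$ such that approximating $\stv(P,Q)$ within a factor $e^{cn}$, for $P,Q\in\cF(\Delta,\tau)$, is $\NP$-hard.
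This holds even if $Q$ is obtained from $P$ by permuting the coordinates.
For $\Delta=2$, both may be taken to be Markov chains.
\end{theorem}

The first values are $\tau_2=1/5$, $\tau_3\approx0.291$, and $\tau_4\approx0.330$.
Since $\tau_\Delta\to1/2$, the question about tree distributions in~\cite{BGM25} has a negative answer when the trees may differ.

\begin{corollary}
For every $\tau<1/2$, estimating $\stv$ is $\NP$-hard for binary Bayes nets of in-degree $1$ whose table entries all lie in $[\tau,1-\tau]$.
\end{corollary}

The union of the forests can have degree $2\Delta$.
The tree uniqueness condition for $\mu_{1/2}$ at this degree is $(2\Delta-1)\tanh(\beta/2)\le1$, whereas our condition is $\kappa\tanh(\beta/2)\le1$.
They agree for $\Delta=2$.
For larger $\Delta$ we have $\kappa<2\Delta-1$, and $\kappa\sim(2+\sqrt2)\sqrt\Delta$.

The reason is that a walk in a finite forest cannot keep moving away from the root.
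The two proofs together show that $\kappa$ is the supremum of the growth rates of non-backtracking walks on unions of two finite forests of maximum degree $\Delta$.
The upper bound on this rate leads to Theorem~\ref{thm:alg}.
Graphs that nearly attain it are the gadgets for Theorem~\ref{thm:hard}.

\section{Estimating Statistical Similarity up to the Threshold}\label{sec:alg}

This section proves the first part of Theorem~\ref{thm:alg}, so we assume $\beta\le\beta_\Delta$.
The second part is proved in Appendix~\ref{app:fptas}.

\paragraph{Setting and Algorithm Definition.}
Let $\varepsilon\in(0,1]$, and set
\[
C:=(en)^{2\Delta},\qquad R:=16^{\Delta+1}nC,\qquad T:=2n,\qquad M:=\lceil c_0n^3R^2/\varepsilon^2\rceil,
\]
where $c_0$ is a large absolute constant.
Algorithm~\ref{alg:main} finds a $\lambda$ that nearly minimizes $\Phi$ and then applies~\eqref{eq:tilt}.
It samples from $\mu_\lambda$ by Glauber dynamics, which repeatedly redraws a uniformly chosen coordinate from its conditional distribution.
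Every sample uses a fresh run of $\lceil nC\ln(100(T+1)M5^n)\rceil$ steps.

\begin{algorithm}[ht]
\caption{Estimating the similarity of two tree distributions.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $P,Q\in\cF(\Delta,\tau)$ and an accuracy $\varepsilon$.
\STATE $\widehat\Phi_0\gets1$
\FOR{$j\gets0,\dots,T-1$}
\STATE $\widehat\Phi_{j+1}\gets\widehat\Phi_j\cdot(\text{average of $e^{L/T}$ over $M$ samples from $\mu_{j/T}$})$
\ENDFOR
\STATE $j\gets$ an index minimizing $\widehat\Phi_j$
\RETURN $\widehat\Phi_j\cdot(\text{average of $X_{j/T}$ over $M$ new samples from $\mu_{j/T}$})$
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
There are $(T+1)M$ runs, and one step reads $O(\Delta)$ table entries.
The total number of steps is $n^{O(\Delta)}\varepsilon^{-2}\ln(2/\varepsilon)$.

\paragraph{Correctness.}
We must show that the dynamics mixes and that the last average has a large enough mean.
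Both facts come from the next lemma, which is where the threshold enters.
Put
\[
g(b):=\cosh b-\sqrt d\,\sinh b .
\]
By~\eqref{eq:constants},
\begin{equation}\label{eq:critical}
g(\beta_\Delta/2)^2=\frac{(\kappa-\sqrt d)^2}{\kappa^2-1}
=\frac{3d-1+2\sqrt{d(2d-1)}}{6d-2+4\sqrt{d(2d-1)}}=\frac12 .
\end{equation}

\begin{lemma}\label{lem:walks}
Let $b_1,b_2\ge0$ with $b_1+b_2<\beta_\Delta$, and give the edges of $F_i$ the weight $\tanh b_i$.
Then the series $W$ for $F_1+F_2$ converges, and $\|W\|\le1/(\beta_\Delta-b_1-b_2)$.
\end{lemma}

\begin{proof}
Consider one forest with weight $\tanh b$, where $0\le b\le\beta_\Delta$.
Write $s=\sinh b$ and $c=\cosh b$.
We have $s\sqrt d<c$, because $\tanh\beta_\Delta<2/\kappa<1/\sqrt d$.
Root every nontrivial component at a leaf, so that each vertex has at most $d$ children.
An edge from a parent $u$ to a child $v$ contributes to~\eqref{eq:H} the amount
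\[
s^2(z_u^2+z_v^2)-2sc\,z_uz_v\ \ge\ \bigl(s^2-sc\sqrt d\bigr)z_v^2+\bigl(s^2-sc/\sqrt d\bigr)z_u^2 .
\]
Both coefficients on the right are nonpositive.
Each vertex is a child at most once and a parent at most $d$ times.
So the forest contributes at least
\[
\bigl((d+1)s^2-2sc\sqrt d\bigr)\|z\|^2=(g(b)^2-1)\|z\|^2 .
\]
Adding the two forests gives $H\succeq(g(b_1)^2+g(b_2)^2-1)I$.

On $[0,\beta_\Delta]$ we have $g''=g>0$, so $g^2$ is convex.
Also $-g'(b)-g(b)=(\sqrt d-1)e^b\ge0$, so $(\ln g)'\le-1$.
With~\eqref{eq:critical}, these facts give
\[
g(b_1)^2+g(b_2)^2-1\ \ge\ 2g\Bigl(\frac{b_1+b_2}2\Bigr)^2-1\ \ge\ e^{\beta_\Delta-b_1-b_2}-1\ \ge\ \beta_\Delta-b_1-b_2 .
\]

Now multiply all weights by $t\in[0,1]$, and call the resulting matrix $H(t)$.
This only decreases $b_1$ and $b_2$, so the entries of $H(t)^{-1}$ are rational functions of $t$ with no pole in $[0,1]$.
Their Taylor coefficients are nonnegative by Proposition~\ref{prop:walks}.
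By Pringsheim's theorem, such a series has a singularity at its radius of convergence if that radius is finite.
Hence the series converge at $t=1$, and $W=H^{-1}$.
\end{proof}

The next two claims follow from Lemma~\ref{lem:walks} by known arguments, which we give in Appendices~\ref{app:cov} and~\ref{app:poincare}.

\begin{claim}\label{clm:cov}
Consider an Ising model on $F_1+F_2$ with arbitrary fields and with $|J_e|\le b_i$ on $F_i$, where $b_1+b_2<\beta_\Delta$.
Its covariance matrix has norm at most $1/(\beta_\Delta-b_1-b_2)$.
\end{claim}

\begin{claim}\label{clm:poincare}
For every $\lambda\in[0,1]$ and every real function $f$,
\[
\Var_{\mu_\lambda}(f)\le C\sum_v\E_{\mu_\lambda}\bigl[\Var(f\mid\sigma_{-v})\bigr],
\]
where $\sigma_{-v}$ denotes all coordinates other than $v$.
\end{claim}

We deduce that the Chernoff bound $\stv\le\min_\lambda\Phi(\lambda)$ loses only a polynomial factor.

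\begin{lemma}\label{lem:chernoff}
We have $\stv(P,Q)\ge\min_{\lambda\in[0,1]}\Phi(\lambda)/R$.
\end{lemma}

\begin{proof}
Let $A=\{L\ge0\}$, so that $\stv(P,Q)=P(A)+1-Q(A)$.
If $P(A)\ge1/2$ or $Q(A)\le1/2$, then $\stv(P,Q)\ge1/2$ and we are done.
Otherwise, by continuity, $\mu_\lambda(A)=1/2$ for some $\lambda$.

Flipping a bit changes at most $\Delta+1$ factors of each net, each by a ratio of at most $e^{2\beta}\le4$.
So it changes $L$ by at most $\ell:=(\Delta+1)\ln16$.
Thus $\Var(\mathbf 1_A\mid\sigma_{-v})$ is at most $1/4$, and it vanishes unless $|L(\sigma)|\le\ell$.
Claim~\ref{clm:poincare} with $f=\mathbf 1_A$ gives $\mu_\lambda(|L|\le\ell)\ge1/(nC)$.
By~\eqref{eq:tilt}, $\stv(P,Q)\ge\Phi(\lambda)e^{-\ell}/(nC)=\Phi(\lambda)/R$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:alg}]
Glauber dynamics has nonnegative eigenvalues, and its spectral gap is at least $1/(nC)$ by Claim~\ref{clm:poincare}.
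Every state has probability at least $\tau^n\ge5^{-n}$.
So each sample is within total variation distance $1/(100(T+1)M)$ of its target.
At a cost of $1/100$ in the success probability, we may treat all samples as exact.

The variable $e^{L/T}$ lies in $[1/e,e]$, and its mean under $\mu_{j/T}$ is $\Phi((j+1)/T)/\Phi(j/T)$.
By Hoeffding's inequality, with probability at least $0.9$ all $T$ averages are within a factor $e^{\varepsilon/(4T)}$ of their means.
Then every $\widehat\Phi_j$ is within a factor $e^{\varepsilon/4}$ of $\Phi(j/T)$.
As $\ln\Phi$ is $T$-Lipschitz, the chosen index has $\Phi(j/T)\le e^2\min_\lambda\Phi(\lambda)$.

By~\eqref{eq:tilt} and Lemma~\ref{lem:chernoff}, the variable $X_{j/T}\in[0,1]$ then has mean at least $1/(e^2R)$.
With probability at least $0.9$, its average is within a factor $e^{\varepsilon/4}$ of this mean.
The output is then within a factor $e^{\varepsilon/2}\le1+\varepsilon$ of $\stv(P,Q)$.
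\end{proof}

\section{\texorpdfstring{$\NP$}{NP}-hardness Beyond the Threshold}\label{sec:hard}

We turn to Theorem~\ref{thm:hard}.
Increasing $\tau$ slightly, we may assume that it is rational and still below $\tau_\Delta$.
Put $b:=\beta/2>\beta_\Delta/2$.
The first step passes from similarity to the partition function $\Phi(1/2)$.

\begin{lemma}\label{lem:swap}
For $P,Q\in\cF(\Delta,\tau)$ on $n$ bits,
\[
\frac{\Phi(1/2)^2}{8\beta n+2}\ \le\ \stv(P\otimes Q,\,Q\otimes P)\ \le\ \Phi(1/2)^2 .
\]
\end{lemma}

\begin{proof}
The middle term equals $\Phi(1/2)^2\,\E[e^{-|L(\sigma)-L(\sigma')|/2}]$, where $\sigma,\sigma'$ are independent samples from $\mu_{1/2}$.
Partition the range of $L$ into at most $4\beta n+1$ intervals of length at most $1$.
By Cauchy--Schwarz, both values fall in the same interval with probability at least $1/(4\beta n+1)$.
In that case the exponential exceeds $1/2$.
\end{proof}

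\subsection{The Gadget}

Let $B$ be the complete $d$-ary tree of depth $D\ge2$ with every edge doubled.
For $d=1$ this is a doubled path.
Give the two copies of each edge the colors $1$ and $2$.

The non-backtracking matrix of $B$ is indexed by directed edges.
Its $(\vec e,\vec f)$ entry is $1$ if $\vec f$ ends where $\vec e$ starts and is not the reversal of $\vec e$, which we write as $\vec f\to\vec e$. Its other entries are $0$.
This matrix is irreducible, since $B$ is connected, has minimum degree at least $2$, and is not a cycle.
Let $\varrho$ be its Perron eigenvalue.

\begin{lemma}\label{lem:supercritical}
If $D$ is large enough, then $\varrho\tanh b>1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:critical}, there is $b'\in(\beta_\Delta/2,b)$ with $g(b')^2<1/2$.
Give all edges the weight $\tanh b'$, and let $z_v=d^{-\mathrm{depth}(v)/2}$.
Every level contributes $1$ to $\|z\|^2$.
The edges of one color between two consecutive levels contribute $g(b')^2-1$ to~\eqref{eq:H}.
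Hence
\[
z^\top Hz=1+D\bigl(2g(b')^2-1\bigr),
\]
which is negative for large $D$.

Suppose that $\varrho\tanh b\le1$.
Then $W$ converges for every common edge weight $y\in[0,\tanh b']$, so $H$ is invertible on this interval.
Since $H=I$ at $y=0$, it is positive definite on the whole interval, a contradiction.
\end{proof}

Fix such a $D$.
An \emph{$N$-lift} $G$ of $B$ replaces every vertex by $N$ copies, and every edge by a perfect matching between the copies of its endpoints.
Each color class of $G$ consists of $N$ disjoint copies of the $d$-ary tree.
We use the standard fact that every finite multigraph has finite lifts of arbitrarily large girth.

Let $U$ be the set of $N$ copies of the root, and let $m(\sigma):=\frac1N\sum_{u\in U}\sigma_u$.
Let $\pi$ be the Ising model on $G$ with all couplings $b$ and no fields, and let $Z_G$ be its partition function.
Under $\pi$, the variable $m$ is symmetric about $0$.

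\begin{lemma}\label{lem:order}
There is a rational $a_0>0$ such that, for every $\xi>0$, there are $N$-lifts with $N$ arbitrarily large and $\pi(m\ge a_0)\ge e^{-\xi N}$.
\end{lemma}

\begin{proof}
Let $\pi_h$ be obtained from $\pi$ by putting a field $h>0$ on $U$.
Suppose that $G$ has girth greater than $2r+1$.
By Griffiths' inequality, when all couplings and fields are nonnegative, the mean of a spin is nondecreasing in each of them.
So for $u\in U$, the mean $\E_{\pi_h}[\sigma_u]$ is at least its value in the ball of radius $r$ around $u$.

This ball is a tree, and we sum out its spins from the leaves inward.
Put $\varphi(y)=\operatorname{artanh}(\tanh b\tanh y)$.
On the directed edges of $B$, define $y^{(0)}=0$ and
\[
y^{(j+1)}_{\vec e}=\varphi\Bigl(h\cdot\mathbf 1[\vec e\text{ starts at the root}]+\sum_{\vec f\to\vec e}y^{(j)}_{\vec f}\Bigr).
\]
Then $\E_{\pi_h}[\sigma_u]\ge\tanh y^{(r)}_{\vec e}$ for any $\vec e$ that ends at the root.
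The vectors $y^{(j)}$ are bounded and increase to a fixed point $y$.
All entries of $y$ are positive, by irreducibility.

Let $w$ be the positive Perron eigenvector with largest entry $1$.
Since $\varrho\varphi'(0)>1$, there is $s_0>0$, independent of $h$, such that $\varphi(\varrho s)>s$ for $0<s\le s_0$.
Let $s=\min_{\vec e}y_{\vec e}/w_{\vec e}>0$.
If $s\le s_0$, then a minimizing edge has $y_{\vec e}\ge\varphi(\varrho sw_{\vec e})>sw_{\vec e}$, which is impossible.
Therefore $y\ge s_0w$.

It follows that there is a rational $a_0>0$, independent of $h$, such that $\E_{\pi_h}[m]\ge2a_0$ whenever the girth is large enough in terms of $h$.
As $m\le1$, we get $\pi_h(m\ge a_0)\ge a_0$.
Pointwise $\pi\ge e^{-2hN}\pi_h$, so $\pi(m\ge a_0)\ge a_0e^{-2hN}$.
Take $h=\xi/4$ and let the girth, and with it $N$, be large.
\end{proof}

We do not need to prove that $|m|$ is concentrated.
It is enough to find a level $a$ that is cheap to reach and expensive to exceed.
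We also choose six \emph{ports} $T_1,\dots,T_6$, which are $k$-tuples of vertices of $U$ with all $6k$ entries distinct.
For $p\in\{1,2,3\}$ and $p'\in\{4,5,6\}$, write
\[
\mathrm{err}_{pp'}(\sigma,\sigma'):=\sum_{r=1}^k\sigma_{T_p(r)}\sigma'_{T_{p'}(r)}-k\,m(\sigma)m(\sigma')\ \in[-2k,2k].
\]

\begin{lemma}\label{lem:gadget}
For every rational $\delta\in(0,1)$ and every sufficiently large integer $K$, there are a lift $G$, a rational $a\in[a_0,1]$, an integer $k\ge K$, and ports such that
\begin{enumerate}
\item[(i)] $\pi(m\ge a+\delta)\le e^{-Kk}$;
\item[(ii)] $\pi(a\le m<a+\delta)\ge e^{-2k/K}$;
\item[(iii)] $(\pi\otimes\pi)(|\mathrm{err}_{pp'}|>\delta k)\le e^{-\delta^2k/4}$ for all nine pairs $p,p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathcal I(x)=-\ln\pi(m\ge x)$ and $k_0=\lceil\mathcal I(a_0)\rceil+1$.
By Lemma~\ref{lem:order}, we can choose $G$ with $k_0K^{2/\delta+2}\le N$.
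Let $j\ge0$ be the largest integer with $\mathcal I(a_0+j\delta)\le K^{2j}k_0$.
It exists and satisfies $a_0+j\delta\le1$, since $\mathcal I(x)=\infty$ for $x>1$.
Set $a=a_0+j\delta$ and $k=K^{2j+1}k_0$. Then
\[
\mathcal I(a)\le k/K,\qquad \mathcal I(a+\delta)>Kk,\qquad K\le k\le N/K .
\]
This gives (i). It also gives (ii), because $e^{-k/K}-e^{-Kk}\ge e^{-2k/K}$.

For (iii), draw the $6k$ entries independently and uniformly from $U$.
For fixed $\sigma,\sigma'$, Hoeffding's inequality shows that $|\mathrm{err}_{pp'}|>\delta k$ with probability at most $2e^{-\delta^2k/2}$.
The entries are distinct with probability $\prod_{i<6k}(1-i/N)\ge e^{-36k^2/N}\ge e^{-36k/K}$.
Conditioned on this, the sum of the nine probabilities in (iii) has mean at most $18e^{36k/K-\delta^2k/2}$.
For large $K$ this is at most $e^{-\delta^2k/4}$, so some choice of ports works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

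There is $\gamma_0>0$ such that it is $\NP$-hard to approximate the size of the maximum cut of a cubic graph $\Gamma=(V,E)$ within additive error $\gamma_0|E|$~\cite{BK99}.
Put
\[
\OPT:=\max_{s\in\{-1,1\}^V}\Bigl(-\sum_{ij\in E}s_is_j\Bigr)=2\,\mathrm{maxcut}(\Gamma)-|E| .
\]
We fix constants in the following order.
First take a positive rational $\delta\le\gamma_0a_0^2/4$.
Next take $0<\eta\le\min(\delta^2/64,b)$ with $e^{4\eta}$ rational.
Then take $K\ge2/(\eta\delta)$ large, and a gadget from Lemma~\ref{lem:gadget}.
None of these depends on $\Gamma$.

Replace every vertex of $\Gamma$ by a copy of $G$.
For every edge $ij$ with $i<j$, pick an unused port among $T_1,T_2,T_3$ in copy $i$ and an unused port among $T_4,T_5,T_6$ in copy $j$.
Join their corresponding entries by $k$ edges, called \emph{links}.
Let $F_1$ consist of the links and the edges of color $1$, and let $F_2$ consist of the edges of color $2$.

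Each tree of color $1$ meets at most one link.
It does so at its root, which has only $d$ other neighbors in that tree.
So both $F_1$ and $F_2$ are forests of maximum degree at most $\Delta$.

Let $P$ and $Q$ be the Ising models on $F_1$ and $F_2$ with no fields, with coupling $\beta$ on gadget edges, and with coupling $-2\eta$ on links.
As Bayes nets, they have uniform roots.
A child copies its parent with probability $1-\tau$ along a gadget edge, and with probability $1/(1+e^{4\eta})$ along a link.
Thus $P,Q\in\cF(\Delta,\tau)$.
If $\Delta=2$, then the components are paths, and we join them into one chain by transitions whose entries all equal $1/2$.

Let $\sigma^i$, for $i\in V$, be independent samples from $\pi$.
Write $m_i=m(\sigma^i)$, and write $\mathrm{err}_{ij}$ for the error at the ports used by $ij$. Then
\begin{equation}\label{eq:reduction}
\Phi(1/2)=\frac{Z_G^{|V|}}{\sqrt{Z_PZ_Q}}\cdot Y,\qquad
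Y:=\E\Bigl[\exp\Bigl(-\eta\sum_{ij\in E}(k\,m_im_j+\mathrm{err}_{ij})\Bigr)\Bigr].
\end{equation}
The partition functions $Z_P,Z_Q$ are explicit, since a forest on $n$ vertices with no fields has partition function $2^n\prod_e\cosh J_e$.
We will show that
\begin{equation}\label{eq:Y}
\bigl|\ln Y-\eta ka^2\,\OPT\bigr|\le5\eta\delta k|E| .
\end{equation}

\paragraph{Lower Bound.}
Let $s$ attain $\OPT$, and condition on $a\le s_im_i<a+\delta$ for all $i$.
By (ii) and symmetry, this event has probability at least $e^{-2k|V|/K}\ge e^{-\eta\delta k|E|}$.
On it, $|m_im_j-a^2s_is_j|\le2\delta$.
The copies remain independent, so by (ii) and (iii) the conditional probability of $|\mathrm{err}_{ij}|>\delta k$ is at most $e^{4k/K-\delta^2k/4}\le\delta/2$.
Hence the conditional mean of $|\mathrm{err}_{ij}|$ is at most $2\delta k$.
Jensen's inequality gives
\[
\ln Y\ge-\eta\delta k|E|+\eta ka^2\,\OPT-4\eta\delta k|E| .
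\]

\paragraph{Upper Bound.}
Let $\bar m_i$ be the point of $[-a,a]$ nearest to $m_i$.
A multilinear function on a cube is maximized at a vertex, and $\Gamma$ is cubic, so
\[
-\sum_{ij\in E}m_im_j\le a^2\,\OPT+3\sum_i|m_i-\bar m_i| .
\]
By (i), (iii), and $\eta\le\delta^2/64$,
\begin{align*}
\E\bigl[e^{6\eta k|m_i-\bar m_i|}\bigr]&\le e^{6\eta\delta k}+2e^{6\eta k-Kk}\le2e^{6\eta\delta k},\\
\E\bigl[e^{8\eta|\mathrm{err}_{ij}|}\bigr]&\le e^{8\eta\delta k}+e^{16\eta k-\delta^2k/4}\le2e^{8\eta\delta k}.
\end{align*}
By Vizing's theorem, $E$ splits into four matchings, and the errors within one matching are independent.
Separate the vertex terms from the errors by Cauchy--Schwarz, and then separate the matchings by H\"older's inequality.
This yields
\[
Y\le e^{\eta ka^2\OPT}\bigl(2e^{6\eta\delta k}\bigr)^{|V|/2}\bigl(2e^{8\eta\delta k}\bigr)^{|E|/8}.
\]
Since $|V|/2=|E|/3$ and $\eta\delta k\ge1$, this proves~\eqref{eq:Y}.

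\medskip
The reduction outputs $P\otimes Q$ and $Q\otimes P$.
They lie in $\cF(\Delta,\tau)$, differ by a permutation of the coordinates, and have $n=\Theta(|E|)$ bits.
By Lemma~\ref{lem:swap} and~\eqref{eq:reduction}, an $e^{cn}$-approximation of their similarity determines $\ln Y$ within $cn/2+O(\ln n)$.
For a small enough constant $c$ and all large $\Gamma$, this error is at most $\eta\delta k|E|$.
By~\eqref{eq:Y}, we obtain $\OPT$ within $6\delta|E|/a_0^2$, and hence the maximum cut within $3\delta|E|/a_0^2<\gamma_0|E|$.
Theorem~\ref{thm:hard} follows. \qed

\section{Conclusion}\label{sec:conclusion}

For binary tree distributions with a fixed degree bound and a fixed lower bound on the table entries, we have determined exactly when statistical similarity can be estimated.
The class also separates a quantity from its complement, a theme raised in~\cite{BGM25}.
Total variation distance has an FPRAS for every $\tau>0$ by~\cite{FLY25}, while $\stv=1-\dtv$ becomes hard below $\tau_\Delta$.

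Two features of the product-distribution algorithm of~\cite{BGM25} are not covered here: larger alphabets and exponentially small probabilities.
We do not know the threshold for larger alphabets.
As for small probabilities, Claim~\ref{clm:poincare} uses only the odds ratios of the tables, but Lemma~\ref{lem:chernoff} also uses the bound on their entries.
Is there an FPRAS for all pairs of binary Markov chains whose odds ratios lie in $[1/16,16]$?

\appendix

\section{Proof of Claim~\ref{clm:cov}}\label{app:cov}

Let $\Psi_{uv}=\frac12(\E[\sigma_v\mid\sigma_u=1]-\E[\sigma_v\mid\sigma_u=-1])$, so that $\Cov(\sigma_u,\sigma_v)=\Var(\sigma_u)\Psi_{uv}$.
We show by induction on the number of vertices that, for all fields, $|\Psi_{uv}|$ is at most the sum of $\prod_e\tanh|J_e|$ over self-avoiding walks from $u$ to $v$.
For $u=v$, both quantities equal $1$.

Let $u\ne v$.
Conditioning on $\sigma_u=\pm1$ deletes $u$ and adds $\pm J_e$ to the field at $w$, for every edge $e=uw$.
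Pass from one conditioning to the other one edge at a time.
The step for $e=uw$ changes $\E[\sigma_w]$ by $\tanh(x+J_e)-\tanh(x-J_e)$ for some real $x$, which is at most $2\tanh|J_e|$ in absolute value.
It does not change the conditional law given $\sigma_w$.
So it changes $\E[\sigma_v]$ by at most $2\tanh|J_e|\cdot|\Psi'_{wv}|$, where $\Psi'$ refers to a model without $u$.
Summing over $e$ completes the induction.

Self-avoiding walks are non-backtracking, so $|\Cov(\sigma_u,\sigma_v)|\le W_{uv}$.
Hence the covariance matrix has norm at most $\|W\|$, and Lemma~\ref{lem:walks} applies. \qed

\section{Proof of Claim~\ref{clm:poincare}}\label{app:poincare}

Write $\mu_\lambda(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$, where $J$ is symmetric with zero diagonal.
The absolute row sums of $J$ are at most $\Delta\beta_\Delta$.
So $A:=J+\Delta\beta_\Delta I$ satisfies $0\preceq A\preceq2\Delta\beta_\Delta I$.

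Draw $\sigma\sim\mu_\lambda$, and observe $tA^{1/2}\sigma$ plus an independent standard Brownian motion, for $t\in[0,1]$.
By Bayes' rule, the conditional law $\nu_t$ of $\sigma$ at time $t$ is an Ising model with couplings $(1-t)J$ and random fields.
Its covariance matrix has trace at most $n$.
Together with Claim~\ref{clm:cov}, this bounds its norm by $\min(n,1/(t\beta_\Delta))$.

The martingale $\E_{\nu_t}[f]$ has quadratic variation $\|A^{1/2}\Cov_{\nu_t}(\sigma,f)\|^2\,dt$; this is the basic identity of stochastic localization (see~\cite{CE22}).
By Cauchy--Schwarz, $\|\Cov_{\nu_t}(\sigma,f)\|^2\le\|\Cov_{\nu_t}(\sigma)\|\Var_{\nu_t}(f)$.
Since $\beta_\Delta\le1$, we obtain
\[
\frac{d}{dt}\E[\Var_{\nu_t}(f)]=-\E\bigl[\|A^{1/2}\Cov_{\nu_t}(\sigma,f)\|^2\bigr]\ge-2\Delta\min(n,1/t)\,\E[\Var_{\nu_t}(f)] .
\]
As $\int_0^1\min(n,1/t)\,dt=1+\ln n$, it follows that $\Var_{\mu_\lambda}(f)\le C\,\E[\Var_{\nu_1}(f)]$.

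The measure $\nu_1$ is a product measure, so the Efron--Stein inequality gives
\[
\E[\Var_{\nu_1}(f)]\le\sum_v\E\bigl[\Var(f\mid\sigma_{-v},\text{observations})\bigr]\le\sum_v\E\bigl[\Var(f\mid\sigma_{-v})\bigr].
\]
The last step is the law of total variance. \qed

\section{The Deterministic Algorithm}\label{app:fptas}

Here $\beta<\beta_\Delta$.
Extend $\Phi$ to complex arguments by $\Phi(z)=\sum_\sigma P(\sigma)e^{zL(\sigma)}$.

\begin{lemma}\label{lem:complex}
Given rational $\lambda\in[0,1]$, $\xi$, and $\delta\in(0,1/2)$, one can compute $\Phi(\lambda+i\xi)$ within additive error $\delta\Phi(\lambda)$, deterministically and in time polynomial in the input length and $1/\delta$.
\end{lemma}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:alg}]
Use Lemma~\ref{lem:complex} with $\xi=0$ to find $\lambda\in\{1/T,\dots,1-1/T\}$ at which $\Phi$ is within a constant factor of its minimum over $[0,1]$.
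By Lemma~\ref{lem:chernoff}, $\Phi(\lambda)=O(R)\cdot\stv(P,Q)$.
For $r>0$, the residue theorem gives $\min(1,r)=\frac1{2\pi}\int_{\mathbb R}\frac{r^z}{z(1-z)}\,d\xi$, where $z=\lambda+i\xi$.
Hence
\[
\stv(P,Q)=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi(z)}{z(1-z)}\,d\xi .
\]
The integrand has modulus at most $\Phi(\lambda)\min(T^2,\xi^{-2})$, and its derivative has modulus at most $\Phi(\lambda)n^{O(1)}$.
So a truncated Riemann sum with $\mathrm{poly}(n/\varepsilon)$ nodes, each evaluated with $\delta=1/\mathrm{poly}(n/\varepsilon)$, has relative error at most $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
Up to a known constant factor,
\[
e^{i\xi L(\sigma)}=\exp\Bigl(i\sum_{e=uv}\theta_e\sigma_u\sigma_v+i\sum_v\theta_v\sigma_v\Bigr)
\]
with real coefficients.
Of two parallel edges, we let only one carry a nonzero $\theta_e$.
The identities $e^{i\pi\sigma_u\sigma_v/2}=-ie^{i\pi(\sigma_u+\sigma_v)/2}$ and $e^{i\pi\sigma_v}=-1$ let us assume that $|\theta_e|\le\pi/4$ and $|\theta_v|\le\pi/2$.
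Put $q_v=|\theta_v|+\sum_{e\ni v}|\theta_e|$, and let $c_1$ be a large constant.

\medskip\noindent\textbf{Case 1: $\|q\|^2\ge c_1\ln(1/\delta)$.}
We show that $0$ is a valid answer.
By greedy coloring, there is a set $V_0$ of vertices at pairwise distance at least $4$ with $\sum_{v\in V_0}q_v^2=\Omega(\|q\|^2)$.
Call the closed neighborhood of $v\in V_0$ its block.
Under $\mu_\lambda$, condition on all spins outside the blocks.
The blocks become independent, every configuration of a block has probability $\Omega(1)$, and the phase is a constant plus a sum over blocks.

Let $\omega$ be the largest distance modulo $2\pi$ between the phases of two configurations of the block of $v$.
Flipping $v$ shows that $2(\theta_v+\sum_{e=vw}\theta_e\sigma_w)$ is within $\omega$ of $2\pi\mathbb Z$, whatever the neighboring spins.
Comparing two choices that differ at one neighbor gives $|\theta_e|\le\omega/2$.
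It follows that $|\theta_v|=O(\omega)$, and so $\omega=\Omega(q_v)$.

Thus the block contributes a factor of modulus $1-\Omega(q_v^2)$ to the conditional mean of $e^{i\xi L}$.
Therefore $|\Phi(\lambda+i\xi)|\le e^{-\Omega(\|q\|^2)}\Phi(\lambda)\le\delta\Phi(\lambda)$.

\medskip\noindent\textbf{Case 2: $\|q\|^2<c_1\ln(1/\delta)$.}
Put $b_1=(1-\lambda)\beta$, $b_2=\lambda\beta$, and $\gamma=(\beta_\Delta-\beta)/5$.
Let $W$ be the walk matrix with weights $t_e=\tanh(b_j+\gamma)$ on $F_j$. Define
\[
\varphi_J(y)=\tfrac12\ln\cosh(y+J)-\tfrac12\ln\cosh(y-J).
\]
Its partial derivatives in $y$ and $J$ are $\frac12(\tanh(y+J)\mp\tanh(y-J))$.
Since $\tanh$ is Lipschitz near the real axis, there is a constant $\zeta\in(0,1/10)$ such that
\begin{equation}\label{eq:derivatives}
|\partial_y\varphi_J(y)|\le\tanh(b_j+\gamma)\quad\text{and}\quad|\partial_J\varphi_J(y)|\le2
\end{equation}
whenever $|\Imag y|\le\zeta$, $|\Imag J|\le\zeta$, and $|\operatorname{Re}J|\le b_j$.

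Let $\Lambda=\{v:2(Wq)_v>\zeta\}$.
Lemma~\ref{lem:walks} gives $\|W\|=O(1)$, so $|\Lambda|=O(\ln(1/\delta))$.
Split $\Phi(\lambda+i\xi)$ according to the spins on $\Lambda$.
There are $\mathrm{poly}(1/\delta)$ terms, and their moduli sum to at most $\Phi(\lambda)$.
So it suffices to compute each term with relative error $\delta$.

Each term is a known constant times the partition function of a complex Ising model on the vertices outside $\Lambda$.
Keep these complex couplings $J_e$ fixed.
Call a model on a subset of these vertices, with complex fields $h_v$, \emph{admissible} if
\[
|\Imag h_v|+\sum_{e\ni v}|\Imag J_e|\le q_v\qquad\text{for each of its vertices }v,
\]
where the sum is over the edges still present.
Our terms are admissible.
Admissibility is preserved if we delete a vertex and, for each deleted edge $e$, add $J_e$, $-J_e$, or $0$ to the field at its other endpoint.

Take an admissible model and a vertex $v$ with edges $e_l=vw_l$, for $l=1,\dots,p$.
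Form model $l$ by deleting $v$, adding $J_{e_{l'}}$ to the field at $w_{l'}$ for $l'<l$, and adding $-J_{e_{l'}}$ there for $l'>l$.
Define recursively
\begin{equation}\label{eq:recursion}
y_v=h_v+\sum_l\varphi_{J_{e_l}}\bigl(y^{(l)}\bigr),
\end{equation}
where $y^{(l)}$ is the value at $w_l$ in model $l$.
We prove two statements by induction on the number of vertices.

First, $|\Imag y_v|$ is at most the sum of $2q_u\prod_et_e$ over self-avoiding walks in the model that start at $v$, where $u$ is the end of the walk.
In particular, $|\Imag y_v|\le2(Wq)_v\le\zeta$.
Indeed, $\varphi$ is real at real arguments, so~\eqref{eq:derivatives} gives $|\Imag y_v|\le2q_v+\sum_lt_{e_l}|\Imag y^{(l)}|$.

Second, the partition function $Z$ is nonzero, and its parts $Z^\pm$ with $\sigma_v=\pm1$ satisfy $Z^+=e^{2y_v}Z^-$.
Indeed, $Z^-$ is $e^{-h_v}$ times the partition function of a smaller admissible model, so it is nonzero.
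Changing $-J_{e_l}$ to $J_{e_l}$, for $l=1,\dots,p$ in turn, multiplies that partition function by $\cosh(y^{(l)}+J_{e_l})/\cosh(y^{(l)}-J_{e_l})$ at step $l$.
This proves the identity. Then $Z=(1+e^{2y_v})Z^-\ne0$, because $|\Imag y_v|\le\zeta$.

Thus $Z$ is a product of at most $n$ factors $e^{-h_v}(1+e^{2y_v})$.
The function $\ln(1+e^{2y})$ is Lipschitz on the strip $|\Imag y|\le\zeta$.
It remains to compute each $y_v$ within a small constant times $\delta/n$.

Truncate~\eqref{eq:recursion} by dropping the sum at depth $r$.
The truncated values obey the same bound on their imaginary parts.
Each dropped term has modulus at most $2|J_e|=O(1)$.
By~\eqref{eq:derivatives}, the error is $O(1)$ times the sum of $\prod_et_e$ over self-avoiding walks of length $r$ from $v$.

There is a constant $\rho<1$ with $\tanh(b_j+\gamma)\le\rho\tanh(b_j+2\gamma)$.
Lemma~\ref{lem:walks}, applied to $b_1+2\gamma$ and $b_2+2\gamma$, therefore bounds the error by $O(\rho^r\sqrt n)$.
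A depth $r=O(\ln(n/\delta))$ suffices, and the recursion then makes $O((2\Delta)^r)=\mathrm{poly}(n/\delta)$ calls.
\end{proof}

\end{document}
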